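\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{result}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{claim}[lemma]{Claim}

\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\Slow}{\mathcal S}
\newcommand{\Lc}{\mathcal L_{\mathsf{cvx}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\mce}{\mathsf{MCE}}
\newcommand{\smce}{\mathsf{sMCE}}
\newcommand{\sreg}{\mathsf{sReg}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\nc}[1]{\lVert #1\rVert_{\C}}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{The Oracle Complexity of Multicalibration is $\tilde\Theta(\eps^{-9/4})$}
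\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibrated predictors are learned by calling a weak agnostic learner many times. We determine how many calls are needed: for error $\eps$, the answer is $\tilde\Theta(\eps^{-9/4})$. The same bound holds for swap multicalibration and swap omniprediction, while swap agnostic learning of the squared loss takes $\tilde\Theta(\eps^{-13/6})$ calls.

The upper bounds come from a polynomial-time algorithm that mixes the iterates of a boosting procedure so that their rounding errors cancel at each point of the domain. The lower bounds hold for every black-box learner, with any number of samples and with a proper agnostic learner of arbitrarily small error. They show that multicalibration is polynomially more expensive than multiaccuracy and calibrated multiaccuracy. We also show that omniprediction for convex losses needs only $\tilde O(\eps^{-2})$ calls, so it is strictly cheaper than multicalibration and than its own swap variant.
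\end{abstract}

\section{Introduction}

Multicalibration \cite{HKRR} asks a predictor to be calibrated on every subpopulation described by a hypothesis class $\C$. It began as a fairness notion and has become a general tool for loss minimization. A multicalibrated predictor is an \emph{omnipredictor}: after post-processing, it competes with $\C$ on all convex Lipschitz losses at once \cite{omni}. Gopalan, Kim and Reingold \cite{swap} asked whether multicalibration is necessary for this. They showed that it is, if the competitor may be \emph{swapped} according to the prediction: swap multicalibration, swap omniprediction and swap agnostic learning of the squared loss are equivalent. They also showed that all three can be achieved with $\mathrm{poly}(1/\eps)$ calls to a weak agnostic learner for $\C$.

For a rich class, these calls dominate the cost of training, so the polynomial matters. Multiaccuracy and calibrated multiaccuracy take $O(\eps^{-2})$ calls \cite{HKRR,lossoi}. For multicalibration, the algorithm of \cite{omni} takes $O(\eps^{-6})$ calls (see \cite[Section 7.3]{lossoi}), and that of \cite{GHHKRS} takes $O(\eps^{-4})$ calls to a regression oracle. The natural limit of such methods is $\eps^{-3}$, since they audit $1/\eps$ level sets in each of $1/\eps^2$ rounds. This gap is a main argument for working with the weaker notions \cite{lossoi,CGKR}. Yet, to our knowledge, no lower bound showed that the gap is real.

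\emph{How many calls does multicalibration need? Does it cost more than omniprediction?}

\paragraph{Tight bounds.} We answer both questions. Multicalibration needs $\tilde\Theta(\eps^{-9/4})$ calls, and omniprediction for convex losses needs only $\tilde O(\eps^{-2})$. Thus auditing level sets one at a time is wasteful, but conditioning on the prediction has an unavoidable price of $\eps^{-1/4}$. We obtain tight bounds for all three notions in the equivalence of \cite{swap}; see Table~\ref{tab}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||l|l|l||}
\hline
Notion & Calls & Reference\\
\hline\hline
Multiaccuracy, calibrated multiaccuracy & $O(\eps^{-2})$ & \cite{HKRR,lossoi}\\
Omniprediction for convex losses & $\tilde O(\eps^{-2})$ & Theorem~\ref{thm:omni}\\
Swap agnostic learning, squared loss & $\tilde\Theta(\eps^{-13/6})$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
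Multicalibration, swap multicalibration & $\tilde\Theta(\eps^{-9/4})$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
Swap omniprediction for convex losses & $\tilde\Theta(\eps^{-9/4})$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\hline
\end{tabular}
\caption{Calls to a weak agnostic learner for $\C$. Tildes hide powers of $\log(1/\eps)$.}
\label{tab}
\end{table}

\section{Our Contributions: The Cost of Swap Learning}

\paragraph{Preliminaries.} Let $\D$ be a distribution on $\X\times\{0,1\}$. As in \cite{swap}, the class $\C$ consists of functions $\X\to[-1,1]$, is closed under negation, and contains $0$ and $1$. We write $\Lin(\C,W)$ for the linear combinations from $\C$ whose coefficients have $\ell_1$ norm at most $W$. For bounded $Q:\X\times\{0,1\}\to\R$, let
\[
\nc{Q}=\sup_{c\in\C}\E_\D[c(x)Q(x,y)],\qquad |Q|=\E_x\max_{y}|Q(x,y)|.
\]
The first is a seminorm, and $\nc Q\le|Q|$.

\subsection{Definitions}

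A predictor $\pi$ outputs the value $v\in[0,1]$ on input $x$ with probability $\pi_v(x)$, and has finitely many values. A randomized predictor can be viewed as a deterministic one on the domain of (input, seed) pairs, so the results of \cite{swap} apply to it.

\begin{definition}[\cite{HKRR,swap}]
The multicalibration error, swap multicalibration error, and squared-loss swap regret of $\pi$ are
\begin{gather*}
\mce(\pi)=\sup_{c\in\C}\sum_v\bigl|\E[\pi_v\, c\,(y-v)]\bigr|,\qquad
\smce(\pi)=\sum_v\nc{\pi_v(y-v)},\\
\sreg(\pi)=\sum_v\ \sup_{h\in\Lin(\C,2)}\E\bigl[\pi_v\bigl((y-v)^2-(y-h)^2\bigr)\bigr].
\end{gather*}
\end{definition}

Clearly $\mce\le\smce$. Let $\Lc$ be the class of $1$-nice convex losses of \cite{swap}. These are the losses $\ell(y,t)$, convex in $t\in\R$, that have an interval $I_\ell$ with the following properties: the projection $\Pi_\ell$ onto $I_\ell$ never increases the loss, and on $I_\ell$ the loss is $1$-Lipschitz with $|\ell(1,t)-\ell(0,t)|\le1$. Let $k_\ell(v)\in I_\ell$ minimize the expected loss under $y\sim\mathrm{Ber}(v)$.

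\begin{definition}[\cite{omni,swap}]
A predictor $\pi$ is an $\eps$-swap omnipredictor if for all choices of $\ell_v\in\Lc$ and $c_v\in\C$,
\[
\sum_v\E\bigl[\pi_v\bigl(\ell_v(y,k_{\ell_v}(v))-\ell_v(y,c_v)\bigr)\bigr]\le\eps.
\]
It is an $\eps$-omnipredictor if this holds whenever $\ell_v$ and $c_v$ do not depend on $v$.
\end{definition}

\begin{claim}\label{cl:equiv}
Every $\pi$ is an $O(\smce(\pi))$-swap omnipredictor. Every $\eps$-swap omnipredictor has $\smce\le2\eps$.
\end{claim}
\begin{proof}
The first statement is part of the main theorem of \cite{swap}. For the second, let $0<\delta\le1$ and $\ell_v(y,t)=\frac12(\delta|t|-t(y-v))+\dist(t,[-1,1])$. This loss is in $\Lc$, with interval $[-1,1]$, and $k_{\ell_v}(v)=0$. Hence $(\smce(\pi)-\delta)/2\le\eps$. Let $\delta\to0$.
\end{proof}

\begin{definition}[Weak agnostic learning oracle]
A $(\rho,\tau)$-oracle answers each query $Q$ with some $h:\X\to[-1,1]$ such that
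\[
\E[hQ]\ge\rho\nc Q-\tau|Q|.
\]
Subject to this, its answers may depend arbitrarily on the run so far. It is \emph{proper} if always $h\in\C$. A \emph{black-box learner} gets samples from $\D$ and sees $\C$ only through the answers, which it may evaluate anywhere.
\end{definition}

This is the guarantee of a weak agnostic learner run on the distribution that reweights $x$ by $\max_y|Q(x,y)|$ and labels it by $Q(x,y)/\max_y|Q(x,y)|$. Queries can condition on a level set. On a finite domain they can also express weighted empirical risk minimization over any list of points.

\subsection{Main Results}

Throughout, $\eps$ is sufficiently small, $\rho\in(0,1]$ is a constant, and $\gamma>0$ is a small constant depending only on $\rho$.

\begin{result}[Upper bounds]\label{thm:upper}
Given a $(\rho,\gamma\eps)$-oracle and $\mathrm{poly}(1/\eps)$ samples and time, one can find with probability $0.9$:
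\begin{enumerate}
\item[(a)] an $\eps$-swap omnipredictor with $\smce\le\eps$, using $\tilde O(\eps^{-9/4})$ calls;
\item[(b)] a predictor with $\sreg\le\eps$, using $\tilde O(\eps^{-13/6})$ calls.
\end{enumerate}
\end{result}

These predictors are randomized. For classes of finite pseudo-dimension, the predictor in (a) can be made deterministic without further calls (Lemma~\ref{lem:det}).

\begin{result}[Lower bounds]\label{thm:lower}
Fix any $\tau>0$ and any sample size $m$. Consider a black-box learner that uses $m$ samples and at most $T$ calls, and succeeds with probability $0.9$ for every finite $\X$, every $\D$ and $\C$, and every proper $(1,\tau)$-oracle.
\begin{enumerate}
\item[(a)] If success means $\mce\le\eps$, or $\eps$-swap omniprediction, then $T=\tilde\Omega(\eps^{-9/4})$.
\item[(b)] If success means $\sreg\le\eps$, then $T=\tilde\Omega(\eps^{-13/6})$.
\end{enumerate}
The hidden factors do not depend on $\tau$ or $m$.
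\end{result}

\begin{result}[Omniprediction is cheaper]\label{thm:omni}
Given a $(\rho,\gamma\eps)$-oracle and $\mathrm{poly}(1/\eps)$ samples and time, one can find a deterministic $\eps$-omnipredictor with probability $0.9$, using $O(\eps^{-2}\log^2(1/\eps))$ calls.
\end{result}

\paragraph{The idea of the algorithm.} Repairing a violation of size $\eps$ on a set of mass $\mu$ lowers the squared loss by $\mu\eps^2$. Wide bands of predictions therefore give more progress per call than level sets. But rounding a wide band to one value $v$ creates bias. We cancel this bias across time. For iterates $f_s$, weights $w_{s,v}(x)$ and $\pi_v=\sum_sw_{s,v}$,
\[
\pi_v(y-v)=\sum_sw_{s,v}(y-f_s)+\sum_sw_{s,v}(f_s-v).
\]
With about $n$ iterates, we make the second term $\tilde O(n^{-2})$ at every $x$, summed over $v$. The weights are spread over a band about as wide as the last move $|f_s-f_{s-1}|$. As a result, auditing the first term costs $\eps^{-2}$ times the total distance moved, which is at most about $\sqrt n$. We take $n\approx\eps^{-1/2}$.

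\paragraph{The idea of the lower bound.} Each point hides a random walk whose position $p$ is the current conditional mean of its label. For each $v$ we build an auditor whose conditional mean is about $1/(p-v)$. It refutes the prediction $v$ at every point whose walk is unfinished. Yet it is correlated with the label essentially only when $|p-v|\lesssim\lambda$. Its range is $O(\lambda^{-4})$, so after rescaling it witnesses error $\eps\approx\lambda^4$. The oracle can match this auditor by revealing a step of size $\eps$ within a band of width $\lambda$. Finishing the walks then takes $1/(\eps^2\lambda)\approx\eps^{-9/4}$ calls.

\subsection{Discussion and Related Work}

\paragraph{Scope.} Theorem~\ref{thm:lower} counts calls; it says nothing about the size of the smallest multicalibrated predictor. Its hard class is real-valued and very large, because it must contain the oracle's answers. If improper answers are allowed, as in \cite{swap}, the same proof gives part (a) for a class of five functions. We do not optimize the sample complexity in Theorem~\ref{thm:upper}.

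\paragraph{Other separations.} The sample complexity of multicalibration has exponent $3$ \cite{CLNR,NR,Oko}, against $2$ for omniprediction \cite{OKK}. Casacuberta et al.\ \cite{sep} show that an omnipredictor for proper losses need not even be accurate in expectation. These results concern samples and implications between properties, and do not determine the number of calls.

\paragraph{Techniques.} Alternating boosting with recalibration comes from \cite{lossoi}. Smooth weight functions appear in \cite{lowdeg}, and mixtures of iterates in \cite{CLNR,imitate} among others. Cancelling signed biases is reminiscent of sequential calibration \cite{QV,DDFGKO}. Lemma~\ref{lem:energy} adapts the energy argument for the maximum overhang problem \cite{overhang,FPR}. Okoroafor \cite{Oko} hides an auditor with random signs behind decoys to prove a sample lower bound, and Section~\ref{sec:proof-lower} uses that device. The rounding in Lemma~\ref{lem:det} is the simple heavy/light split described in \cite{NR}.

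\subsection*{Organization of Manuscript}
Sections~\ref{sec:upper}, \ref{sec:lower} and \ref{sec:omni} prove Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:omni}. Parameters are local to each section.

\section{Swap Multicalibration with Few Calls}\label{sec:upper}

Fix integers $M$ and $n$ with $10L\le n\le\sqrt M$, where $L=\lceil\log_2M\rceil+2$. Let $V=\{1/M,2/M,\dots,1\}$ and $S=9nL+1$.

\subsection{Cancelling Rounding Errors}

We first give the rule that assigns weights to the iterates at a single point. It involves no data.

\begin{lemma}\label{lem:rule}
There is an efficient\footnote{We count real arithmetic operations, including solving a cubic equation.} rule that reads any sequence $p_0,\dots,p_S\in V$ and outputs $w_s\in\R^V$ after reading $p_s$, for $s\ge1$, with the following properties. Let $\pi(v)=\sum_sw_s(v)$ and $b(v)=\sum_sw_s(v)(p_s-v)$.
\begin{enumerate}
\item $\pi$ is a probability distribution on $V$.
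\item $\sum_v|b(v)|=O(L/n^2)$ and $\sum_vb(v)^2/\pi(v)=O(L/n^3)$, where $0/0=0$.
\item $|w_s(v)|\le2/n$, $\ \sum_{s,v}|w_s(v)|\le3$, and
$\ \sum_{s,v}w_s(v)^2\bigl(|p_s-p_{s-1}|+\tfrac1M\bigr)=O\bigl(\tfrac{L^2}{nM}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m(v)$ and $b(v)$ denote the mass and bias accumulated at $v$ so far. Before the last step we maintain
\[
|b(v)|\le\Lambda(m(v)),\qquad\text{where}\quad\Lambda(m)=\frac{\min(Mm,1)^{2/3}}{nM}.
\]
Put $\theta=5L/n\le1/2$ and $\ell_s=M|p_s-p_{s-1}|$.

\emph{Steps $s<S$.} A step is \emph{active} if the total mass before it is at most $1-2\theta$. Inactive steps output zero. An active step outputs the following weights, and zero elsewhere.
\begin{itemize}
\item If $M|p_s-v|>\ell_s/8$, then $w_s(v)$ is the largest $w\ge0$ with $|b(v)+w(p_s-v)|\le\Lambda(m(v)+w)$. We say that $v$ is \emph{updated}.
\item If $\ell_s<8$, then $w_s(p_s)=1/n$.
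\end{itemize}
The invariant is preserved. By maximality, an updated $v$ ends the step with $b(v)=\sign(p_s-v)\Lambda(m(v))$. It receives weight
\begin{equation}\label{eq:kernel}
w_s(v)\le\frac{2}{nM|p_s-v|}.
\end{equation}
So each step adds mass at most $\theta$, and the total stays at most $1-\theta$.

\emph{The mass grows.} Consider the nondecreasing potential
\[
\Psi=\sum_v\int_0^{m(v)}\frac{dt}{M\Lambda(t)}\le\sum_vn\Bigl(\frac3M+m(v)\Bigr)\le4n.
\]
An active step with $\ell_s<8$ raises $\Psi$ by at least $1$. Next consider an active step $s\ge2$ with $\ell_s\ge\max(8,\ell_{s-1}/2)$. At least $5\ell_s/8-1\ge\ell_s/2$ values $v$ between $p_{s-1}$ and $p_s$ satisfy $M|v-p_{s-1}|>\ell_s/4$ and $M|v-p_s|>\ell_s/8$. Each is updated at both steps, so its bias changes sign. Hence $w_s(v)|p_s-v|\ge\Lambda(m(v)+w_s(v))$, and its term in $\Psi$ grows by at least $1/(M|p_s-v|)\ge1/\ell_s$. The step therefore raises $\Psi$ by at least $1/2$.

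At every other active step $s\ge2$, we have $8\le\ell_s<\ell_{s-1}/2$. So any $L$ consecutive active steps raise $\Psi$ by at least $1/2$. As $\Psi\le4n$, one of the first $9nL$ steps is inactive. The total mass before step $S$ thus lies in $[1-2\theta,1-\theta]$.

\emph{Step $S$.} Write $p=p_S$. We output $w_S=w'+w''$. If $|p-v|\ge1/n$ and $|b(v)|\le m(v)|p-v|$, we \emph{clear} $v$ by setting $w'(v)=-b(v)/(p-v)$. This leaves zero bias and nonnegative mass at $v$. Otherwise $w'(v)=0$. We have $|w'(v)|\le1/M$ and $\sum_v|w'(v)|\le\theta$. The mass still missing lies in $[0,3\theta]$, and $w''$ spreads it evenly over the values within $1/n$ of $p$. There are at least $M/n$ of them, so $w''(v)\le15L/M$. This proves (1).

For (2), both $|b|$ and $b^2/m$ are subadditive in the pair $(m,b)$. The weights $w''$ contribute at most $3\theta/n$ and $3\theta/n^2$ to the two sums. It remains to treat the uncleared $v$. With $t_v=\min(Mm(v),1)^{1/3}$, the invariant gives
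\[
|b(v)|\le\frac{t_v^2}{nM},\qquad\frac{b(v)^2}{m(v)}\le\frac{t_v}{n^2M}.
\]
An uncleared $v$ has $|p-v|<1/n$ or $t_v^3|p-v|/M<|b(v)|$. In both cases $t_v\le\min(1,1/(n|p-v|))$. These $t_v$ sum to $O(ML/n)$, which proves (2).

For (3), the first two bounds follow from \eqref{eq:kernel}, $|w_S(v)|\le16L/M\le2/n$ and $\sum_v|w_S(v)|\le4\theta$. By \eqref{eq:kernel}, a step $s<S$ has $\sum_vw_s(v)^2=O(n^{-2}/(\ell_s+1))$, so it contributes $O(1/(n^2M))$ to the last sum. Step $S$ contributes $O(L\theta/M)$.
\end{proof}

\subsection{The Algorithm}

Let $\beta=M^{-2}$ and $q=\sqrt n/M^2$. Samples are used only in the following routine. Given a map $F$ from $\X$ to a set of size $\mathrm{poly}(1/\beta)$, the routine $\Fit(F)$ predicts the empirical mean label in each cell of $F$, rounded to a multiple of $\beta$. With $\mathrm{poly}(1/\beta)$ fresh samples, its output $f$ satisfies
\begin{equation}\label{eq:fit}
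|\E[\psi\,(y-f)]|\le\beta\lVert\psi\rVert_\infty\quad\text{for every function $\psi$ of $F(x)$},
\end{equation}
except with probability $\beta^{10}$. We analyze the idealized run in which any failed output is replaced by a correct one. It agrees with the real run with probability $0.99$. For $f:\X\to[0,1]$, let $\bar f$ denote $f$ rounded up to $V$.

\medskip
\noindent\textbf{Algorithm 1.} Let $f_0$ be $\Fit$ of a constant map. For each epoch $s=1,\dots,S$, set $f=f_{s-1}$ and repeat:
\begin{enumerate}
\item For $v\in V$, define $u_v(x)=\frac n2w_s(v)$, where $w_s$ is the output of Lemma~\ref{lem:rule} on $\bar f_0(x),\dots,\bar f_{s-1}(x),\bar f(x)$.
\item With probability $q$, set $f_s=f$ and end the epoch.
\item Otherwise draw $v\in V$ uniformly, and query $u_v\cdot(y-f)$ to get $h$. Let $g$ be $hu_v$ rounded toward zero to a multiple of $\beta$. Replace $f$ by $\Fit(f_{s-1},f,g)$.
\end{enumerate}
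Let $w_{s,v}(x)$, $\pi_v(x)$ and $b_v(x)$ be given by Lemma~\ref{lem:rule} on $\bar f_0(x),\dots,\bar f_S(x)$. Return $\pi$.
\medskip

The expected number of calls is at most $S/q=O(L\sqrt n\,M^2)$. We write $\mathbb E$ for expectation over the run, and keep $\E$ and $\lVert\cdot\rVert_p$ for $\D$.

\begin{lemma}\label{lem:boost}
Let $A=\sum_v\nc{\pi_v(y-v)-b_v}$. With a $(\rho,\tau)$-oracle, $\mathbb EA=O(\tau+L^2/M)$.
\end{lemma}

\begin{proof}
\emph{One call.} Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(z)=1/(|z|+1/M)$. On $[-1,1]$ we have $|\phi'|\le L$ and $\phi(z)\le L|z|$. Within epoch $s$, let
\[
\Phi(f)=\E\phi(f-f_{s-1}),\qquad d=|f-f_{s-1}|+1/M.
\]
Suppose that a call with $u=u_v$ replaces $f$ by $f'=f+\Delta$. By the oracle guarantee and \eqref{eq:fit} for $f'$,
\begin{equation}\label{eq:call}
\rho\nc{u(y-f)}-\tau\E|u|\le\E[g(y-f)]+\beta\le\E|u\Delta|+2\beta.
\end{equation}
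Since $|u|\le1$, we have $|u\Delta|\le2\Delta^2/(d+|\Delta|)+u^2d$. This is immediate if $|\Delta|\ge d$, and follows from AM--GM otherwise. By Taylor's theorem at $z=f-f_{s-1}$,
\[
\frac{\Delta^2}{2(d+|\Delta|)}\le\phi(z+\Delta)-\phi(z)-\phi'(z)\Delta.
\]
Both $f$ and $f'$ satisfy \eqref{eq:fit} for all functions of $(f_{s-1},f)$, so $|\E[\phi'(z)\Delta]|\le2\beta L$. Altogether,
\begin{equation}\label{eq:step}
\rho\nc{u_v(y-f)}-\tau\E|u_v|-\E[u_v^2d]-10\beta L\le4\bigl(\Phi(f')-\Phi(f)\bigr).
\end{equation}

\emph{One epoch.} Let $J$ be the number of calls in the epoch. Let $Z_j$ be the left side of \eqref{eq:step}, averaged over $v$, in the state reached after $j$ calls. The stopping coin and the choice of $v$ are independent of this state. So $\mathbb EZ_J=q\sum_j\mathbb E[\one_{J\ge j}Z_j]$, while summing \eqref{eq:step} over the calls gives $(1-q)\sum_j\mathbb E[\one_{J\ge j}Z_j]\le4\,\mathbb E\Phi(f_s)$. Hence
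\begin{equation}\label{eq:epoch}
\mathbb EZ_J\le8qL\,\mathbb E\lVert f_s-f_{s-1}\rVert_1.
\end{equation}

\emph{All epochs.} By \eqref{eq:fit},
\begin{equation}\label{eq:pyth}
\lVert f_s-f_{s-1}\rVert_2^2\le\lVert y-f_{s-1}\rVert_2^2-\lVert y-f_s\rVert_2^2+2\beta.
\end{equation}
Therefore $\sum_s\lVert f_s-f_{s-1}\rVert_1\le\sqrt{2S}$. When epoch $s$ ends, $u_v=\frac n2w_{s,v}$ and $d\le|\bar f_s-\bar f_{s-1}|+2/M$. Multiply \eqref{eq:epoch} by $2M/n$, sum over $s$, and apply Lemma~\ref{lem:rule}(3):
\[
\rho\,\mathbb E\sum_{s,v}\nc{w_{s,v}(y-f_s)}\le3\tau+O\Bigl(\frac{L^2}M\Bigr)+\frac{2M}n\bigl(8qL\sqrt{2S}+10\beta LS\bigr)=3\tau+O\Bigl(\frac{L^2}M\Bigr).
\]
Finally $\pi_v(y-v)-b_v=\sum_sw_{s,v}(y-\bar f_s)$, and replacing $f_s$ by $\bar f_s$ costs at most $3/M$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:rule}(2), $\smce(\pi)\le A+O(L/n^2)$. For $h\in\Lin(\C,2)$, the function $k=h-v$ lies in $\Lin(\C,3)$, and
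\[
\pi_v\bigl((y-v)^2-(y-h)^2\bigr)=2k\bigl(\pi_v(y-v)-b_v\bigr)+(2kb_v-k^2\pi_v).
\]
The last term is at most $b_v^2/\pi_v$, so $\sreg(\pi)\le6A+O(L/n^3)$.

Let $M$ be a large constant times $\eps^{-1}\log^2(1/\eps)$. For (a), take $n=\lfloor M^{1/2}\rfloor$ and use Claim~\ref{cl:equiv}. For (b), take $n=\lfloor M^{1/3}\rfloor$. The expected numbers of calls are $O(LM^{9/4})$ and $O(LM^{13/6})$. Abort after $100$ times this many calls. Markov's inequality, applied to the number of calls and to $A$, gives success probability at least $0.95$.
\end{proof}

\begin{lemma}\label{lem:det}
If $\X=\{0,1\}^k$ and $\C$ has pseudo-dimension $d$, the predictor in Theorem~\ref{thm:upper}(a) can be made deterministic, using $\mathrm{poly}(d,k,1/\eps)$ samples and time and the same number of calls.
\end{lemma}
\begin{proof}
Let $t=\Theta(d\log(M/\eps))$ be even and $\mu=(\eps/M)^2/(4t)$. From samples, find a set that contains all points of mass at least $\mu$ and none of mass below $\mu/4$. On each of its points, predict the mean label to within $\eps$. This contributes at most $\eps$ to $\smce$. If the other points have estimated mass at most $2\eps$, predict anything on them. Otherwise run Algorithm 1 conditioned on them, and fix the draws from $\pi(x)$ with a $t$-wise independent hash function.

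For fixed $c$ and $v$, the change in $\E[\pi_vc(y-v)]$ is a sum of $t$-wise independent centered terms bounded by $\D(x)$, where $\sum_x\D(x)^2\le\mu$. Its $t$-th moment is at most $(t\mu)^{t/2}$, so it exceeds $\eps/M$ with probability at most $2^{-t}$. Take a union bound over $V$ and an $L^1(\D)$ cover of $\C$ of radius $\eps/M$ and size $(M/\eps)^{O(d)}$ \cite{Haussler}. With probability $0.99$, the error grows by $O(\eps)$. Now rescale $\eps$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Let $\lambda$ be a sufficiently small power of $2$, and let $a$ satisfy $\lambda^7\le a\le\lambda^4/L^2$, where
\[
r=\lambda^2/64,\qquad\eta=\lambda^8,\qquad L=\log_2(1/r),\qquad D(\xi)=\sqrt{\xi^2+\lambda^2}.
\]
All implied constants in this section are absolute.

\subsection{A Random Walk and Its Auditors}

Let $z_i=ir$ for $0\le i\le1/r$. For $p\in[3/8,5/8]$, we define a distribution $\nu_p$ on these points. First give each $z_i$ mass $r\lambda^2/(24D(p-z_i)^3)$. Since $\int_\R\lambda^2/D^3=2$, these masses sum to at most $1/8$. Then split the remaining mass between $0$ and $1$ so that the mean is $p$. This gives $\nu_p(0),\nu_p(1)\ge1/4$.

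A walk starts at $1/2$. From position $p$, it \emph{jumps} with probability $\eta^2$, and otherwise steps to $p\pm\eta$ with equal probabilities. The jump is \emph{forced} if $p\in\{3/8,5/8\}$ or if $\eta^{-2}$ steps have been taken. A jump lands at $z\sim\nu_p$ and ends the walk. The label is then $y\sim\mathrm{Ber}(z)$.

The histories of the walk form a finite tree. A node is \emph{live} if the jump has not happened. The other nodes form the set $\Omega$ of leaves. Write $\E_u$ and $\Cov_u$ for conditioning on the node $u$. The position is a martingale, so $\E_uy$ is the position of $u$.

\begin{lemma}\label{lem:cert}
There are functions $g_i:\Omega\to\R$, for $0\le i<1/r$, such that for all $v\in[z_i,z_{i+1}]$:
\begin{enumerate}
\item $\E_u[g_i(y-v)]\ge1$ at live nodes, and $\E_u[g_i(y-v)]\ge0$ at leaves.
\item At a live node with position $p$, $\Cov_u(g_i,y)=k(p-z_i)$, where $k=(3-D)\lambda^2/D^2$.
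\item At each leaf, $\sum_i|g_i|=O(\lambda^{-4})$.
\item At a leaf with position $z\notin\{0,1\}$, $g_i\cdot(z-v)\ge r|g_i|$. At the other leaves, $|g_i|=O(1/\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_1=3-D$ and $m_0(\xi)=m_1(\xi)\,\xi/D(\xi)^2$. We arrange that at every live node, with $\xi=p-z_i$,
\begin{equation}\label{eq:moments}
\E_ug_i=m_0(\xi),\qquad\E_u[g_i(y-z_i)]=m_1(\xi).
\end{equation}
On the relevant range $D\le1$, and direct differentiation gives
\[
2\le m_1\le3,\qquad m_1''=-\lambda^2/D^3,\qquad|m_0|\le3/D,\qquad|m_0''|\le9/D^3.
\]
By backward induction, \eqref{eq:moments} holds provided that the same two moments, conditioned on jumping from $u$, equal $\mu_0$ and $\mu_1$, defined as follows. If the jump is forced, $\mu_j=m_j(\xi)$. Otherwise
\[
\mu_j=m_j(\xi)-(1-\eta^2)\,\frac{m_j(\xi+\eta)-2m_j(\xi)+m_j(\xi-\eta)}{2\eta^2}.
\]
In both cases $|\mu_0|\le8/D(\xi)^3$ and $\mu_1=O(1/\lambda)$. Also $\mu_1\ge2r|\mu_0|$. Indeed, an unforced jump has $\mu_1\ge\lambda^2/(4D(\xi)^3)$, and a forced jump has $\mu_1\ge2$ and $|\mu_0|\le3/\lambda$.

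Let $z^-=\max(z_i-r,0)$ and $z^+=\min(z_i+2r,1)$, and let $\mu_0^\pm\ge0$ be the positive and negative parts of $\mu_0$. Consider the signed measure
\[
\mu_0^+\delta_{z^+}-\mu_0^-\delta_{z^-}+\mu_2(\delta_1-\delta_0),\qquad
\mu_2=\mu_1-\mu_0^+(z^+-z_i)-\mu_0^-(z_i-z^-)\in[0,\mu_1].
\]
It has mass $\mu_0$ and first moment $\mu_1$ about $z_i$. On the leaves reached by jumping from $u$, let $g_i$ be its density with respect to $\nu_p$. This gives \eqref{eq:moments}.

At a live node, $\E_u[g_i(y-v)]\ge m_1-r|m_0|\ge1$ and $\Cov_u(g_i,y)=m_1-\xi m_0=k(\xi)$. At a leaf, $g_i$ is positive only if $z\in\{z^+,1\}$ and negative only if $z\in\{z^-,0\}$. This proves (1), (2) and the first part of (4). If $z^+$ or $z^-$ lies in $\{0,1\}$, then $|\xi|\ge1/4$ and $\mu_0=O(1)$. The second part of (4) follows, and it implies (3) when $z\in\{0,1\}$. For any other $z$, at most two of the $g_i$ are nonzero, and each has size $|\mu_0|/\nu_p(z)=O(1/(r\lambda^2))$.
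\end{proof}

Standard multicalibration needs one auditor for all values $v$, so we combine the $g_i$. For $i\ge1$, let $i'$ be $i$ with its lowest nonzero binary digit cleared. Put
\[
\psi_0=g_0,\qquad\psi_i=g_i-g_{i'},\qquad c_\theta=a\sum_i\theta_i\psi_i,\qquad R=4\sqrt L.
\]
Each $g_i$ is a sum of at most $L+1$ distinct $\psi_j$, and occurs in the definition of at most $L+1$ of them. By Lemma~\ref{lem:cert}(3), $\lVert c_\theta\rVert_\infty=O(L^{-1/2})\le1/2$ whenever $\lVert\theta\rVert_\infty\le R$.

\subsection{Hypotheses That Reveal Little}

A \emph{fence} is a set $B\subseteq\eta\mathbb Z\cap(3/8,5/8)$. It cuts $[3/8,5/8]$ into intervals, and its \emph{cost} is the sum of the cubes of their lengths. A pair of fences $(B_0,B_1)$ is \emph{cheap} if both have cost at most
\[
\Gamma=C_0a^2\lambda L^2,
\]
where $C_0\ge1$ is a large constant. To \emph{advance} from a node $u$, follow the walk until it is in $B_0$ (possibly at $u$ itself), and then until it is in $B_1$, stopping early at a leaf. Call the resulting node $\nxt(u)$. Along any path, $\nxt$ is monotone: a later start gives an end that is no earlier.

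\begin{definition}
A function $c:\Omega\to[-1,1]$ is \emph{slow} if there is a cheap pair with the following property. For each node $u$, there is a $[-1,1]$-valued function $h_u$ on the leaves below $u$, depending only on $\nxt(u)$, such that $\E_uh_u=\E_uc$ and $\E_u[h_uy]=\E_u[cy]$.
\end{definition}

The set $\Slow$ of slow functions is compact, closed under negation, and contains the constants. A \emph{cut} is a set of nodes that meets each root-to-leaf path exactly once.

\begin{claim}\label{cl:closed}
Let $c$ be slow and $U$ a cut. The function $h$ that equals $h_u$ below each $u\in U$ is slow.
\end{claim}
\begin{proof}
Use the same pair of fences. At a node above the cut, $h$ and $c$ have the same two moments, so the witness for $c$ works. At a node $u'$ equal to or below $u\in U$, monotonicity shows that $\nxt(u')$ determines $\nxt(u)$. So $h$ is its own witness there.
\end{proof}

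\begin{lemma}\label{lem:slow}
If $\lVert\theta\rVert_2\le R$, then $c_\theta$ is slow.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cert}(2), $\Cov_u(c_\theta,y)=K(p)$ at a live node with position $p$, where $K$ is a linear combination of translates of $k$. Let $P=\lambda^2/D^2$. On the relevant range $k=O(P)$ and $|k'|=O(P/\lambda)$. Also, $P$ changes by at most a constant factor over distances $O(\lambda)$. Let $d_i=z_i-z_{i'}$, with $d_0=1$ and $0'=0$. Then $|K|=O(a\bar K)$, where
\[
\bar K(p)=\sum_i|\theta_i|\min(1,d_i/\lambda)\bigl(P(p-z_i)+P(p-z_{i'})\bigr).
\]
For fixed $d$, the points $z_i$ with $d_i=d$ are $d$-separated, so $\sum_{i:d_i=d}P(p-z_i)=O(\max(1,\lambda/d))$. The same holds for the $z_{i'}$. By Cauchy--Schwarz and $\int P=\pi\lambda$, the sum of the terms of $\bar K$ with $d_i=d$ has squared $L^2(\R)$ norm $O(\lambda\sum_{i:d_i=d}\theta_i^2)$. There are $L+1$ values of $d$, so $\int\bar K^2=O(\lambda LR^2)=O(\lambda L^2)$.

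Split $[3/8,5/8]$ into closed blocks of length $\lambda$. For a block $I$, let $s_I$ be the least power of $2$ that is at least $4\eta$ and at least $16|K(p)|$ for all $p$ within $3\lambda$ of $I$. Since $\bar K$ varies as slowly as $P$,
\[
\sum_I\lambda s_I^2=O\Bigl(\eta^2+a^2\int\bar K^2\Bigr)=O(a^2\lambda L^2).
\]
In particular $s_I\le\lambda$. Place a post at every multiple of $s_I$ in each block $I$, and assign the posts in $(3/8,5/8)$ alternately to $B_0$ and $B_1$. Each fence has cost at most $4\sum_I\lambda s_I^2\le\Gamma$.

At a leaf, take $h_u=c_\theta$. At a live node $u$ with position $p$, let $s$ be one quarter of the least $s_I$ among the blocks within $\lambda$ of $p$. Then $|K(p\pm s)|\le s/4$, and $[p-s,p+s]$ contains at most one post. Let $u^+$ be the first node after $u$ that is a leaf or has position $p\pm s$. It comes no later than $\nxt(u)$. Let $A_\pm$ be the event that $u^+$ is live at $p\pm s$, and set
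\[
h_u=\E[c_\theta\mid u^+]+\frac{K(p+s)}s\bigl(\one_{A_+}-\Pr\nolimits_u[A_+]\bigr)-\frac{K(p-s)}s\bigl(\one_{A_-}-\Pr\nolimits_u[A_-]\bigr).
\]
Then $|h_u|\le1$ and $\E_uh_u=\E_uc_\theta$. Since $\Cov_u(\one_{A_\pm},y)=\pm s\Pr_u[A_\pm]$, the law of total covariance gives $\Cov_u(h_u,y)=\Cov_u(c_\theta,y)$.
\end{proof}

\begin{lemma}\label{lem:energy}
Advance from the root using any fixed sequence of $T\le10^{-6}/\Gamma$ cheap pairs. The resulting node is live with probability at least $1/2$.
\end{lemma}

\begin{proof}
First consider the walk without jumps, absorbed at $3/8$ and $5/8$. It goes through $2T$ stages, each ending when it hits a fence or is absorbed. For a law $\mu$ of the position, let $\mathcal E(\mu)=\sum_{p,p'}\mu(p)\mu(p')|p-p'|\le1/4$.

Fix a stage that takes $\mu$ to $\mu'$. Let $G(p,p')$ be the expected number of steps taken from $p'$ during the stage, when it starts at $p$. This is the Green's function of a symmetric killed walk. So $G$ is symmetric and positive semidefinite, and $G\mu'=0$. A step raises the expected distance to $p'$ by $\eta$ if it is taken from $p'$, and by zero otherwise. Hence
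\[
\mathcal E(\mu')-\mathcal E(\mu)=\eta\langle\mu,G(\mu+\mu')\rangle=\eta\langle\mu,G\mu\rangle.
\]
The expected number of steps in the stage is $\langle\mu,G\one\rangle$. The expected exit time from an interval of length $j\eta$ is at most $j^2$, so $\langle\one,G\one\rangle\le\Gamma/\eta^3$. By Cauchy--Schwarz,
\[
\eta^2\langle\mu,G\one\rangle\le\sqrt{\Gamma\,(\mathcal E(\mu')-\mathcal E(\mu))}.
\]
Summing over stages, the total number of steps $H$ satisfies $\eta^2\E H\le\sqrt{2T\Gamma/4}\le10^{-3}$.

Now restore the jumps. The advance ends at a leaf only if an unforced jump occurs by time $H$, or $H\ge\eta^{-2}$, or the walk without jumps is absorbed by time $H$. These events have probabilities at most $\eta^2(\E H+1)$, $\eta^2\E H$ and $64\eta^2\E H$, the last by Chebyshev's inequality. Their sum is below $1/2$.
\end{proof}

\subsection{Proof of the Lower Bound}\label{sec:proof-lower}

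\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose $T\le10^{-6}/\Gamma$, so that $T\le\lambda^{-15}$. Let $J=\lceil4/\tau\rceil$. Choose an integer $\kappa\ge4/\tau$ large in terms of $\lambda$ and $\tau$, and then $N$ large in terms of these and $m$.

\paragraph{The instance.} Let $\X=[N]$. Draw an independent leaf and label $(\omega_x,y_x)$ for each $x$, and let $\D$ be uniform on the pairs $(x,y_x)$. We view a function $c$ on $\Omega$ as the function $x\mapsto c(\omega_x)$. Draw independent uniform signs $\sigma=(\sigma_i)$. The class $\C$ consists of $\pm c_\sigma$ and the following \emph{decoys}: all functions $(1-j/J)h$, where $0\le j\le J$ and $h:\X\to[-1,1]$ agrees with a slow function outside at most $\kappa^j$ points. The exceptional points serve to answer queries that are concentrated on few points.

\paragraph{The oracle.} We describe a simulation that never looks at $\sigma$. Its \emph{view} consists of the learner's coins, the sample, some further labels, and a node $u_x$ on the path to each $\omega_x$. Initially $u_x$ is the root. The nodes $u_x$ always lie on a common cut. Each decision about what to reveal depends only on the current view, so each view is a product event. Given the view, the pairs $(\omega_x,y_x)$ are therefore independent, each conditioned only on $u_x$ and on $y_x$ if revealed.

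Given a nonzero query $Q$, let $q=Q/(N|Q|)$, so that the weights $\max_y|q(x,y)|$ sum to $1$. Let $X_j$ be the $\kappa^j$ heaviest points, and reveal the labels on $X_J$. Define
\[
\mathrm{val}(j,c)=\sum_{x\in X_j}|q(x,y_x)|+\sum_{x\notin X_j}\E[c(\omega_x)q(x,y_x)\mid\text{view}].
\]
Choose $1\le j\le J$ and $c\in\Slow$ to maximize $(1-j/J)\,\mathrm{val}(j,c)$, and call the maximum $\mathrm{opt}$. Apply Claim~\ref{cl:closed} to $c$ and the current cut to get $h$. Since $h$ and $c$ have the same conditional mean given $u_x$ and $y_x$, we have $\mathrm{val}(j,h)=\mathrm{val}(j,c)$. Change $h$ to $\sign q(x,y_x)$ on $X_j$, multiply by $1-j/J$, and return this decoy. Then advance every $u_x$ using the cheap pair of $c$. The new view determines the answer at all points.

\paragraph{The answers are valid.} Outside $X_j$ the weights are at most $\kappa^{-j}$. So for $j\ge1$ and $\omega\in\Omega$, the sum $\sum_{x\notin X_j}\one[\omega_x=\omega]\,q(x,y_x)$ has conditional variance at most $1/\kappa$. By Chebyshev's inequality and the choice of $\kappa$, the following holds with probability $0.99$. In every call, for all $j\ge1$ and all $c:\Omega\to[-1,1]$, the sum $\sum_{x\notin X_j}c(\omega_x)q(x,y_x)$ is within $\tau/8$ of its conditional mean.

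On this event, the correlation of the answer with $Q/|Q|$ is at least $\mathrm{opt}-\tau/8$. A decoy built from $j<J$ and $c\in\Slow$ has correlation at most
\[
(1-j/J)\bigl(\mathrm{val}(j+1,c)+\tau/8+2/\kappa\bigr)\le\mathrm{opt}+1/J+\tau/8+2/\kappa\le\mathrm{opt}+7\tau/8.
\]
The decoys with $j=J$ are zero, and $\mathrm{opt}\ge0$.

For $\pm c_\sigma$, let $b_i=\sum_{x\notin X_1}\E[\psi_i(\omega_x)q(x,y_x)\mid\text{view}]$. The vector $b$ is independent of $\sigma$. By Hoeffding's inequality, $|\langle\sigma,b\rangle|\le R\lVert b\rVert_2$ in every call, except with probability $2Te^{-8L}\le0.01$. Then $\mathrm{val}(1,\pm c_\sigma)\le\mathrm{val}(1,c_\theta)$ for $\theta=Rb/\lVert b\rVert_2$ (or $\theta=0$ if $b=0$). This $c_\theta$ is slow by Lemma~\ref{lem:slow}, so the bound for $j=0$ also covers $\pm c_\sigma$.

The real oracle follows the simulation until it would give an invalid answer, and gives any valid proper answers from then on. The two agree with probability at least $0.98$.

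\paragraph{The output is refuted.} In the simulation, the final view determines the output $\pi$. For each value $v$, choose $i(v)$ with $v\in[z_{i(v)},z_{i(v)+1}]$. The quantity
\[
W=\sum_v\E_\D[\pi_v\,g_{i(v)}(y-v)]
\]
is an average of $N$ conditionally independent terms of size $O(\lambda^{-4})$, one for each $x$. At most $m+T\kappa^J$ labels have been revealed. By Lemma~\ref{lem:cert}(1), every other term has conditional mean at least $1$ if $u_x$ is live, and at least $0$ otherwise. For large $N$, the empirical law of the $\omega_x$ is within $0.1$ of their true law in total variation, with probability $0.99$. Lemma~\ref{lem:energy} holds for every sequence of pairs, so then at least $0.4N$ of the $u_x$ are live. Hence $W\ge1/3$ with probability $0.98$, for large $N$.

\paragraph{Part (a).} Let $b^v=(\E_\D[\pi_v\psi_i(y-v)])_i$ and $Y=\sum_v\lVert b^v\rVert_2$. As each $g_i$ is a sum of at most $L+1$ distinct $\psi_j$, we have $Y\ge W/\sqrt{L+1}$. The auditor $c_\sigma$ shows that $\mce(\pi)\ge aZ$, where $Z=\sum_v|\langle\sigma,b^v\rangle|$. In the simulation, $\sigma$ is independent of the $b^v$. Khintchine's and Minkowski's inequalities give $\E_\sigma Z\ge Y/\sqrt3$ and $\E_\sigma Z^2\le Y^2$. By the Paley--Zygmund inequality, $Z\ge Y/(10\sqrt3)$ with probability at least $0.27$. So in the real run
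\[
\mce(\pi)\ge\frac{a}{52\sqrt{L+1}}
\]
with probability at least $0.98\cdot0.27-0.02>0.2$. By averaging, this also holds for some fixed instance.

Take $a=\lambda^4/L^2$, and the least $\lambda$ for which this error exceeds $2\eps$. Then $\lambda=\tilde\Theta(\eps^{1/4})$, and a successful learner needs $T>10^{-6}/\Gamma=\tilde\Omega(\lambda^{-9})=\tilde\Omega(\eps^{-9/4})$. Claim~\ref{cl:equiv} gives the same bound for swap omniprediction. Only $c_\sigma$ was used as an auditor, so with an improper oracle the class $\{0,\pm1,\pm c_\sigma\}$ suffices.

\paragraph{Part (b).} Take $a=\lambda^6/L$. Then $ag_i\in\C$ by Lemma~\ref{lem:slow}, and $a|g_i|\le r$ by Lemma~\ref{lem:cert}(3). Swapping $v$ for $v+ag_{i(v)}\in\Lin(\C,2)$ lowers the squared loss by $2ag_{i(v)}(y-v)-a^2g_{i(v)}^2$. By Lemma~\ref{lem:cert}(1) and (4), $a^2g_{i(v)}^2\le ag_{i(v)}(z-v)+O(a^2/\lambda^2)$ at every leaf. So at every node the expected improvement is at least $a\E_u[g_{i(v)}(y-v)]-o(a)$. The argument for $W$ now gives $\sreg(\pi)\ge a/4$ with probability at least $0.96$. Taking $\lambda=\tilde\Theta(\eps^{1/6})$, a successful learner needs $T=\Omega(\lambda^{-13})=\tilde\Omega(\eps^{-13/6})$.
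\end{proof}

\section{Separating Omniprediction from Multicalibration}\label{sec:omni}

Without swapping, it is enough to audit thresholds of the predictor. A violated threshold can be found by sampling intervals in proportion to their mass.

\begin{proof}[Proof of Theorem~\ref{thm:omni}]
Let $\beta=\Theta(\eps^2/\log^2(1/\eps))$ be a power of $2$, and use $\Fit$ with this $\beta$. Consider the dyadic subintervals of $[0,2)$ of length at least $\beta$. They have $L=O(\log(1/\eps))$ different lengths.

Start with $\Fit$ of a constant map, and repeat the following $1/\beta$ times. Draw a uniformly random length and a fresh sample $x_0$. Let $I$ be the dyadic interval of that length containing $f(x_0)$. Query $Q_I=\one[f\in I](y-f)$ to get $h$. Let $g$ be $h\one[f\in I]$ rounded toward zero to a multiple of $\beta$, and replace $f$ by $f'=\Fit(f,g)$. At the end, return a uniformly random one of the queried iterates.

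Let $P_I=\Pr[f\in I]$ and $e_I=(\rho\nc{Q_I}-\gamma\eps P_I-2\beta)_+$. As in \eqref{eq:call}, if $I$ is drawn then $e_I\le\sqrt{P_I}\,\lVert f'-f\rVert_2$. It is drawn with probability $P_I/L$, so the conditional expectation of $\lVert f'-f\rVert_2^2$ is at least $\sum_Ie_I^2/L$. As in \eqref{eq:pyth}, these squared norms sum to at most $3$ over the run. So with probability $0.95$, the returned $f$ has $\sum_Ie_I^2=O(L\beta)$. Each event $\{f\le t\}$ is a disjoint union of at most $L$ events $\{f\in I\}$, so
\[
\nc{\one[f\le t](y-f)}=O(\eps+L\sqrt\beta)=O(\eps)\quad\text{for all }t.
\]
Summation by parts now gives
\begin{equation}\label{eq:bv}
\nc{\chi(f)(y-f)}=O(\eps)
\end{equation}
for every $\chi$ whose supremum norm and total variation are $O(1)$.

Fix $\ell\in\Lc$ and $c\in\C$. The function $\bar\ell(y,t)=\inf_s\{\ell(y,s)+|t-s|\}$ is convex and $1$-Lipschitz in $t$, and $\ell(y,\Pi_\ell t)\le\bar\ell(y,t)\le\ell(y,t)$. Let $F_y$ be $\bar\ell(y,\cdot)+2\dist(\cdot,[-1,1])$, convolved with a centered Gaussian of standard deviation $\eps$. The convolution changes values by at most $3\eps$, and $F_y$ is smooth, strictly convex and $3$-Lipschitz.

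The minimizer $t(p)$ of $pF_1+(1-p)F_0$ lies in $[-2,2]$. It is monotone in $p$. This is clear if $F_0$ and $F_1$ have the same minimizer. Otherwise $t(p)$ lies between their minimizers, where $-F_0'/F_1'$ is strictly monotone, and solves $-F_0'/F_1'=p/(1-p)$. Hence $\chi(p)=F_1'(t(p))-F_0'(t(p))$ has supremum norm and variation $O(1)$. The first-order condition gives $F_y'(t(p))=\chi(p)(y-p)$. By convexity, \eqref{eq:fit} and \eqref{eq:bv},
\[
\E F_y(t(f))-\E F_y(c)\le\E\bigl[\chi(f)(y-f)(t(f)-c)\bigr]=O(\eps).
\]
Thus $\E\ell(y,\Pi_\ell t(f))\le\E\ell(y,c)+O(\eps)$. Finally, \eqref{eq:fit} and the optimality of $k_\ell$ give
\[
\E\ell(y,k_\ell(f))\le\E\ell(y,\Pi_\ell t(f))+2\beta.
\]
Rescaling $\eps$ by a constant completes the proof.
\end{proof}

\end{document}
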